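# Convergence of the Self-Trained Nearest Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nearest neighbor coloring, finitely many labeled seeds are followed by a stream of i.i.d. instances, and each instance takes the label of the closest earlier point. The process *converges* if the label predicted at almost every location eventually stops changing. This is known for uniform samples in Euclidean space. We settle whether it holds for general metric measure spaces. It holds for every probability measure on every doubling space, in particular on $\mathbb R^d$, at a distribution-free polynomial rate on bounded sets. Without doubling there is a sharp threshold: convergence holds on every space of box-counting dimension less than $1/\ln 2$, and it fails on a compact space of dimension $1/\ln 2$.

> **Algorithm 1** The self-trained nearest neighbor rule
>
> 1. Store the labeled seeds.
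> 2. For $n=1,2,\ldots$, give $X_n$ the label $Y_n$ of its nearest stored point, and store $(X_n,Y_n)$.

## 1 Introduction

A learner is shown a few labeled examples and is then left without a teacher. In each round $n$:

- an unlabeled instance $X_n$ arrives,
- the learner guesses a label $Y_n$,
- the guess joins the training data.

We study this loop when guesses are made by the nearest neighbor rule. Nothing corrects the learner, and a label can be passed along a chain of instances to places far from its seed. We ask whether the learner ever settles on a classifier.

Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\nu$. Let $Z\subset\mathcal X$ be a finite set of labeled *seeds*, carrying at least two labels. Let $\Delta>0$ be the least distance between seeds with different labels. The instances $X_1,X_2,\ldots$ are i.i.d. from $\nu$. Write $h_n(x)$ for the label of the point nearest to $x$ among $Z,X_1,\ldots,X_n$, so that $Y_n=h_{n-1}(X_n)$. Ties are broken by independent uniform priorities attached to the seeds and instances. The rule **converges** if, almost surely,

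$$h_n(x)\text{ is eventually constant in } n,\qquad\text{for $\nu$-almost every }x. \tag{1}$$

The limit $h_\infty$ is then a random measurable partition of the space. By the martingale law of large numbers and dominated convergence, each label $y$ and bounded measurable $f$ satisfy

$$\frac1N\sum_{n=1}^N f(X_n)\,\mathbf 1\{Y_n=y\}\longrightarrow\int_{\{h_\infty=y\}}f\,d\nu\qquad\text{a.s.} \tag{2}$$

In probability theory this process is called *nearest neighbor coloring* or *Poissonian coloring* (Preater, 2009; Penrose and Wade, 2010). Its basic question is whether a limiting partition exists. Aldous (2018) proved that the labeled empirical measures converge to one for uniform samples in the plane. Basdevant et al. (2023) treated uniform samples in $[0,1]^d$, where the limiting regions meet along a frontier of Hausdorff dimension less than $d$. These arguments use the regularity of Lebesgue measure. To our knowledge, the question has remained open for general compact spaces, and even for general measures on the plane.

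We show that no regularity of the measure is needed, but that some restriction on the metric is.

### 1.1 Main results

**A critical dimension.** The rule converges whenever $\nu$ is carried by countably many sets of upper box-counting dimension less than $1/\ln2\approx1.4427$ (Theorem 5). The constant is sharp. On a compact space of dimension $1/\ln 2$, the fraction of instances with a given label can swing forever between nearly zero and nearly one (Theorem 2).

Informally, the constant arises as follows. The $n$th instance inherits its label through about $\ln n$ ancestors. Each generation can double the distance covered, so the label can come from $2^{\ln n}=n^{\ln 2}$ times the current spacing away. In dimension $\alpha$ that spacing is about $n^{-1/\alpha}$.

**Universal convergence.** In a doubling space the threshold disappears. The rule converges for every $\nu$, however large the dimension. On a bounded space, the expected mass of the locations whose prediction changes after time $n$ is at most $Cn^{-\delta}$, with constants that do not depend on $\nu$ (Theorem 8).

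The proof starts from the key idea of Dasgupta and So (2024), who bound the influence of a small set of instances on the supervised nearest neighbor rule. They place a cone of nested balls around each such instance. In a doubling space, only boundedly many long nearest neighbor edges can start in any one of these balls *over the entire stream*. Short edges are handled by an assumption on the mass of small balls.

Their bound concerns one generation of influence. We must follow all generations, with no assumption on mass. A line of ancestors that crosses a level of the cone quickly must usually use a long edge. The scarcity of long edges confines such crossings to a bounded number of deterministic time windows (Lemma 10). Random delays, meanwhile, spread the crossing time over more places than these windows can serve. It follows that two nearby lines are very unlikely to separate at any fixed exponential speed (Theorem 9).

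**Notation.** Balls $B(x,r)$ are closed. Let $\mathcal N_r(A)$ be the least number of sets of diameter at most $r$ that cover $A$. The upper box-counting dimension is

$$\mathfrak b(A)=\limsup_{r\to0}\frac{\ln\mathcal N_r(A)}{\ln(1/r)}.$$

## 2 Non-convergence on general compact spaces

A deterministic example shows how a label can move across scales.

**Example 1 (An approaching label).** On the line, put a blue seed at $0$ and a red seed at $1$. Let $X_n=\lambda^{-n}$, where $1<\lambda<2$. Each instance is closer to its predecessor than to $0$, so all of them are red.

A carefully chosen space makes i.i.d. samples form such chains, quickly enough to overwrite the labels already in place.

**Theorem 2 (Non-convergence).** *For every $\varepsilon>0$, there are a compact metric space with $\mathfrak b(\mathcal X)\le1/\ln2$, a probability measure $\nu$, and a red and a blue seed with the following property. If $R_N$ is the fraction of red labels among $Y_1,\ldots,Y_N$, then with probability at least $1-\varepsilon$,*

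$$\liminf_{N\to\infty}R_N\le\varepsilon\qquad\text{and}\qquad\limsup_{N\to\infty}R_N\ge1-\varepsilon.$$

For $\varepsilon<1/2$, both (2) and (1) fail, and Theorem 5 shows that the dimension is exactly $1/\ln 2$. The construction is in Appendix A. Most of the mass lies on a Cantor set. In each stage, every cell of this set acquires a *hub*, which for a long period is the nearest neighbor of most of the cell. A chain of *relays* delivers a color to the hub, and that color alternates from stage to stage.

## 3 Ancestral lines

Following Aldous (2018), we trace labels back to the seeds by running time in reverse. We do this for a fixed dataset in random order, so that $\nu$ plays no role.

**Definition 3 (Deletion process).** Let $P$ consist of the seeds and $n$ further points, with fixed distinct priorities. Points at the same location count as different points. Seeds live forever, and the other points have independent exponential lifetimes of mean one.

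Two *tokens* start at points $o,o'\in P$. When the point under a token dies, the token *moves* to the nearest living point. If the tokens occupy the same point, they have *merged*, and we freeze both. The *radius* $M(s)$ is the larger of their distances from $o$ at time $s$.

Listing the $n$ points by decreasing lifetime gives a uniformly random order. If Algorithm 1 is run in this order, each move goes from a point to the point that supplied its label. We use three properties.

- **(P1)** A move at most doubles the token's distance to any point that is still alive. Its length is at most the distance between the tokens, so it at most triples $M$.
- **(P2)** Before merging, the tokens occupy distinct points, each of which dies at rate one or never. After adding fictitious moves, their move times form two independent rate-one Poisson processes, with increments independent of the past.
- **(P3)** If $o$ and $o'$ receive different labels, the tokens end on seeds with different labels. Hence $M\ge\Delta/2$ once all $n$ points have died. They all die by time $T$ except with probability at most $ne^{-T}$.

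Let $\pi_n(r)$ be the supremum of the probability that $o$ and $o'$ receive different labels, over all such datasets, priorities, and pairs with $\rho(o,o')\le r$. This quantity controls convergence.

**Lemma 4 (Reduction to pairs).** *Let $A\subset\mathcal X$ be a Borel set with $\mathcal N_r(A)\le cr^{-\alpha}$ for $0<r\le1$. Suppose there are $0<\gamma<1/\alpha$ and $\delta>0$ such that $\pi_n(4n^{-\gamma})\le cn^{-\delta}$ for all $n\geq 1$. Then*

$$\mathbb E\,\nu\{x\in A: h_m(x)\ne h_n(x)\text{ for some }m>n\}\le Cn^{-\min\{\delta,\,1-\alpha\gamma\}},$$

*where $C$ depends only on $c,\alpha,\gamma,\delta$. In particular, (1) holds on $A$ almost surely.*

## 4 Convergence for spaces of small dimension

Our first positive result restricts only the covering numbers of the space.

**Theorem 5 (Convergence below the critical dimension).** *Suppose that $\nu$ is carried by a countable union of sets, each of upper box-counting dimension less than $1/\ln2$. Then the rule converges.*

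Property (P1) alone lets the radius triple twice per unit of time. The next lemma shows that, in the long run, it doubles at most about once. If some nearby point stays alive, each token can only double its distance to that point. If few nearby points are alive, the tokens have a chance to merge.

**Lemma 6 (Speed limit).** *For every $\varepsilon>0$, there are $C,\delta>0$ such that in any metric space, if $\rho(o,o')\le r$ and $T\ge 0$, then*

$$\Pr\big(M(s)>2^{(1+\varepsilon)T}r\text{ for some }s\le T\big)\le Ce^{-\delta T}.$$

*Proof of Theorem 5.* It suffices to treat one set $A$ of the union. Taking its closure preserves its dimension, so we may assume that it is Borel. Choose $\alpha,\gamma$ and $\varepsilon>0$ with

$$\mathfrak b(A)<\alpha\qquad\text{and}\qquad(1+\varepsilon)^2\ln2<\gamma<1/\alpha.$$

Let $T=(1+\varepsilon)\ln n$. For large $n$, we have $2^{(1+\varepsilon)T}\cdot4n^{-\gamma}<\Delta/2$. By (P3) and Lemma 6,

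$$\pi_n(4n^{-\gamma})\le n^{-\varepsilon}+Cn^{-\delta}.$$

Now apply Lemma 4. ∎

## 5 Universal convergence on doubling spaces

**Definition 7 (Doubling).** For $d\ge1$, a metric space is *$d$-doubling* if each ball is contained in a union of at most $2^d$ balls of half its radius.

Every subset of a finite-dimensional normed space is doubling.

**Theorem 8 (Universal convergence).** *Let $(\mathcal X,\rho)$ be $d$-doubling. The rule converges for every probability measure $\nu$. Moreover, for every Borel set $A$ of diameter at most $D$,*

$$\mathbb E\,\nu\{x\in A:h_m(x)\ne h_n(x)\text{ for some }m>n\}\le Cn^{-\delta},$$

*where $\delta>0$ depends only on $d$, and $C$ depends only on $d$ and $D/\Delta$.*

The reason is that doubling lowers the speed limit of Lemma 6 to zero.

**Theorem 9 (Slow separation of ancestral lines).** *For all $d,a\ge1$, there is $\delta>0$ such that the following holds in every $d$-doubling space. If $r>0$ and $\rho(o,o')\le r$, then for every integer $J\ge1$,*

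$$\Pr\big(M(s)>25^Jr\text{ for some }s\le aJ\big)\le e^{-\delta J}.$$

*Proof of Theorem 8.* Rescale so that $D=1$. Then $\mathcal N_r(A)\le(4/r)^d$ for $r\le1$. Let $\gamma=1/(2d)$, and let $J$ be the largest integer with $25^J\cdot4n^{-\gamma}<\Delta/2$. Since $2\ln25<7$, we have $J\ge(\ln n)/(7d)$ once $n$ exceeds a constant depending on $d$ and $\Delta$.

Take $a=14d$, so that $aJ\ge2\ln n$. By (P3) and Theorem 9,

$$\pi_n(4n^{-\gamma})\le n^{-1}+n^{-\delta/(7d)}.$$

Lemma 4 gives the rate. Covering $\mathcal X$ by countably many bounded sets gives convergence. ∎

## 6 Slow separation of ancestral lines

This section proves Theorem 9. Consider the cone of balls around $o$ with radii $r_j=25^jr$, and its exit times

$$\tau_j=\inf\{s:M(s)>r_j\}.$$

When $\tau_j$ is finite, (P1) gives $M(\tau_j)\le3r_j$, and so $\tau_j<\tau_{j+1}$. We must bound the probability of $S=\{\tau_J\le aJ\}$. Fix the following constants, which depend only on $d$ and $a$:

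$$V=20a,\qquad L=\lceil40V\rceil,\qquad K=\lceil(100L)^d\rceil,\qquad w=\ln(40K),$$

$$W=2V+2w+1,\qquad\beta=\tfrac12e^{-2W},\qquad\delta=\big(\beta^{4K+1}/20\big)^2.$$

### 6.1 A metric bound for quick crossings

By doubling, the $j$th *shell*

$$\{y\in P:3r_j<\rho(o,y)\le r_{j+1}\}$$

can be partitioned into at most $K$ nonempty *pieces* of diameter less than $r_j/L$. A move of length at least $r_j/L$ can start in a piece only when the last point of that piece dies. This is the packing bound of Dasgupta and So (2024), read in reversed time.

That last death occurs at a predictable time. If a piece $C$ contains no seed, its extinction time $\xi_C$ is a maximum of $|C|$ independent exponentials. Hence

$$\Pr(\xi_C>\ln|C|+w)\le e^{-w},\qquad\Pr(\xi_C<\ln|C|-w)\le\exp(-e^w)\le e^{-w}. \tag{3}$$

The *windows* of the $j$th shell are the intervals

$$\big[\ln|C|-w-V,\ \ln|C|+w\big],$$

one for each piece without a seed. They are deterministic, there are at most $K$ of them, and each has length $V+2w$. Define three events:

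- $\mathsf{Off}_j$: some piece $C$ of the $j$th shell has no seed and satisfies $\big|\xi_C-\ln|C|\big|>w$.
- $\mathsf{Burst}_j$: $\tau_j<\infty$, and more than $L$ moves occur in $(\tau_j,\min\{\tau_j+V,\tau_{j+1}\}]$.
- $\mathsf{Pause}_j$: $\tau_j<\infty$, and no move occurs in $(\tau_j,\tau_j+W]$.

**Lemma 10 (Window bound).** *Suppose that $\tau_{j+1}\le\tau_j+V<\infty$, and that neither $\mathsf{Off}_j$ nor $\mathsf{Burst}_j$ occurs. Then $\tau_j$ lies in a window of the $j$th shell.*

To estimate these events, we use one filtration in time and one in space. Let $\mathcal F_j$ be the history of the deletion process up to $\tau_j$. The events $\mathsf{Burst}_j$ and $\mathsf{Pause}_j$ belong to $\mathcal F_{j+1}$. On $\{\tau_j<\infty\}$, property (P2) and Markov's inequality give

$$\Pr(\mathsf{Burst}_j\mid\mathcal F_j)\le\frac{2V}L\le\frac1{20},\qquad\Pr(\mathsf{Pause}_j\mid\mathcal F_j)\ge e^{-2W}=2\beta. \tag{4}$$

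Let $\mathcal H_j$ be generated by the lifetimes of the points in $B(o,3r_j)$. Up to and including time $\tau_j$, each move starts in $B(o,r_j)$ with a living point within distance $2r_j$. Points outside $B(o,3r_j)$ cannot affect these moves, so $\tau_j$ is $\mathcal H_j$-measurable. The event $\mathsf{Off}_j$ belongs to $\mathcal H_{j+1}$ and is independent of $\mathcal H_j$. By (3),

$$\Pr(\mathsf{Off}_j\mid\mathcal H_j)\le2Ke^{-w}=\frac1{20}. \tag{5}$$

A standard change of measure shows that such estimates survive, on average, when we condition on an event that is not too rare.

**Lemma 11 (Conditioning).** *Let $(\mathcal G_j)$ be a filtration, and let $F_j\in\mathcal G_{j+1}$ for $0\le j<J$. If $\Pr(S)\ge e^{-\delta J}$, then*

$$\bigg|\,\mathbb E\Big[\sum_{j<J}\big(\mathbf 1_{F_j}-\Pr(F_j\mid\mathcal G_j)\big)\,\Big|\,S\Big]\bigg|\le J\sqrt\delta.$$

### 6.2 The quantile decomposition

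We condition on $S$ and divide the upper tail of each $\tau_j$ into $4K$ bands. Most bands must meet a window, because even the slowest outcomes finish by time $aJ$. Most bands are also long, because of pauses. There are too few windows for both statements to hold.

*Proof of Theorem 9.* Suppose that $\Pr(S)>e^{-\delta J}$, and let $Q=\Pr(\,\cdot\mid S)$. Under $Q$, each of $\tau_0,\ldots,\tau_J$ lies in $[0,aJ]$. Each equals one of finitely many lifetimes, so its law has no atoms.

For $1\le i\le4K+1$, let $q_{i,j}$ be the least $q$ with $Q(\tau_j>q)=\beta^i$. These quantiles lie in $[0,aJ]$ and are nondecreasing in both indices. Put

$$A_{i,j}=\{q_{i,j}<\tau_j<\infty\},$$

which belongs to both $\mathcal F_j$ and $\mathcal H_j$. For $i\le4K$, the $(i,j)$ *band* is the interval $(q_{i,j},q_{i+1,j}]$. Fix $i\le4K$, and let $j$ range over $0,\ldots,J-1$.

**(a) The band meets a window of the $j$th shell for all but at most $3J/10$ values of $j$.**

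Let $g_j=\mathbb E_Q[\tau_j\mid A_{i,j}]$. Among events of $Q$-probability $\beta^i$, the event $A_{i,j+1}$ maximizes the conditional mean of $\tau_{j+1}$. Therefore

$$\sum_j\mathbb E_Q[\tau_{j+1}-\tau_j\mid A_{i,j}]\le\sum_j(g_{j+1}-g_j)\le aJ.$$

By Markov's inequality,

$$\sum_jQ(\tau_{j+1}-\tau_j>V\mid A_{i,j})\le J/20.$$

Apply Lemma 11 to $A_{i,j}\cap\mathsf{Burst}_j$ with the filtration $(\mathcal F_j)$. By (4),

$$\sum_jQ(\mathsf{Burst}_j\mid A_{i,j})\le J/20+J\sqrt\delta/\beta^i\le J/10.$$

Using $(\mathcal H_j)$ and (5) gives the same bound for $\mathsf{Off}_j$. Finally, $Q(A_{i+1,j}\mid A_{i,j})=\beta\le1/20$.

Suppose that the $(i,j)$ band meets no window of the $j$th shell. By Lemma 10, on $S\cap A_{i,j}$ one of the four events

$$\{\tau_{j+1}-\tau_j>V\},\qquad\mathsf{Burst}_j,\qquad\mathsf{Off}_j,\qquad A_{i+1,j}$$

must occur. Their conditional probabilities then sum to at least one. The number of such $j$ is at most $J/20+J/10+J/10+J/20=3J/10$.

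**(b) The band is longer than $V+2w$ for all but at most $J/10$ values of $j$.**

Let $\mathcal J$ be the set of $j$ with $Q(A_{i,j}\cap\mathsf{Pause}_j)\le\beta^{i+1}$. Apply Lemma 11 with $F_j=A_{i,j}\cap\mathsf{Pause}_j$ for $j\in\mathcal J$, and $F_j=\varnothing$ otherwise. For $j\in\mathcal J$, inequality (4) gives $\mathbb E_Q\Pr(F_j\mid\mathcal F_j)\ge2\beta^{i+1}$. It follows that $|\mathcal J|\beta^{i+1}\le J\sqrt\delta$, so $|\mathcal J|\le J/20$.

On $A_{i,j}\cap\mathsf{Pause}_j$, we have $\tau_{j+1}>q_{i,j}+W$. Thus

$$q_{i+1,j+1}\ge q_{i,j}+W\qquad\text{for }j\notin\mathcal J.$$

The increments $q_{i+1,j+1}-q_{i+1,j}$ are nonnegative and sum to at most $aJ$, so at most $J/20$ of them exceed $V$. For every $j$ outside these two exceptional sets,

$$q_{i+1,j}-q_{i,j}\ge W-V>V+2w.$$

**(c) Counting.** By (a) and (b), there are at least $4K\cdot3J/5$ pairs $(i,j)$ whose band is longer than $V+2w$ and meets a window of the $j$th shell. For fixed $j$, the bands are disjoint. A window cannot meet three such long bands, since it would contain the middle one. So there are at most $2KJ$ such pairs, which is a contradiction. ∎

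The exponent produced by this proof is extremely small. We do not know the optimal rate in Theorem 8.

## 7 Related work

**Nearest neighbor coloring.** Preater (2009) studied the process as a voter model in the plane and on the line; see also Penrose and Wade (2010). The closest earlier work is that of Aldous (2018), from whom we take the time reversal and the strategy of merging two ancestral lines. Basdevant et al. (2023) describe the frontier for uniform samples. Our results concern the existence of the partition and say nothing about the geometry of its frontier. Basdevant and Singh (2026) study a discrete version on regular trees, where ancestral lines need not merge. Aldous (2021) has advocated studying processes that make sense for every distribution on every compact space, which is the generality we adopt. The genealogy of the labels is the online nearest neighbor graph (Penrose and Wade, 2008; Casse, 2025).

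**Nearest neighbor learning.** Covering arguments for nearest neighbors of arbitrary sequences appear in Kulkarni and Posner (1995). Dasgupta and So (2024) apply a packing bound at each level of a cone, and Section 6.1 adapts their argument. The merging step in Lemma 6 is a relative of their mutually-labeling balls. Their learner receives the true label in every round, so the propagation of its own guesses does not arise. Points that are nearest neighbors of many others are a familiar cause of inconsistency outside finite-dimensional spaces (Cérou and Guyader, 2006), and our hubs use this effect. Self-training with the nearest neighbor rule also appears in semi-supervised learning, with the instances ordered by confidence rather than at random (Wei and Keogh, 2006).

## A Proofs for Section 2

We prove Theorem 2. Fix a large integer $k_0$. The construction has stages $k>k_0$, so any estimate that holds for large $k$ may be assumed in every stage.

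### A.1 The space

**Levels.** Let $J_{k_0}=0$, and let $J_k=2^{3^k}$ for $k>k_0$. *Stage $k$* consists of the levels $J_{k-1}<j\le J_k$. Such a level is a *junction* if $k$ divides $j$ or $j=J_k$. Define

$$\ell_1=1,\qquad\ell_{j+1}=\begin{cases}2\ell_j&\text{if $j$ is a junction},\\ \ell_j/(2-1/k)&\text{otherwise},\end{cases}\qquad H_j=\sum_{i>j}\ell_i.$$

Junctions have density zero, so $\ell_j$ and $H_j$ are both $2^{-(1+o(1))j}$. Since $\ell_{i+1}>\ell_i/2$ for every $i$, we also have $H_j>\ell_j$.

**The Cantor set.** Let $b_k=\lceil e^{(1+8/k)J_k}\rceil$ and $\mathcal K=\prod_{k>k_0}\{1,\ldots,b_k\}$. A *$k$-cell* is a subset of $\mathcal K$ obtained by fixing the coordinates up to $k$. The only $k_0$-cell is $\mathcal K$. The number $N_k$ of $k$-cells satisfies $\ln N_k=(1+o(1))J_k\le2J_k$.

We add countably many vertices to $\mathcal K$. Each vertex in stage $k$ belongs to a $(k-1)$-cell. We picture level $0$ at the top and $\mathcal K$ at the bottom.

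**Colored vertices.** The two seeds have level $0$, cell $\mathcal K$, and mass zero. For each $(k-1)$-cell $c$ and each level $j$ in stage $k$, add a red and a blue vertex, each of mass $\mu_j=e^{-k_0j^2}$. Join each by an edge of length $\ell_j$ to its *upper neighbor*, the vertex of the same color at level $j-1$ whose cell contains $c$. Apart from the seeds, these colors are only names, and labels are assigned by Algorithm 1.

**Relays.** In stage $k$, put

$$W_0=0,\qquad W_i=e^{-3J_k}(1+1/k)^{i-1},\qquad w_i=W_i-W_{i-1}\qquad(i\ge1).$$

Let $m$ be the least index with $W_m\ge e^{-J_k/k}$. Then $m=O(kJ_k)$, and $w_i\le e^{-J_k/k}$ for $i\le m$. The *color of stage $k$* is red for even $k$ and blue for odd $k$. For each $(k-1)$-cell $c$, build the following system.

- At level $J_k$ there is one relay, the *hub*, of mass $\omega_k=e^{-(1+6/k)J_k}$.
- Each relay at a level $j>J_{k-1}+1$ has a *list* of $m$ relays at level $j-1$. The $i$th has mass $w_i$ and is joined to it by an edge of length $(1+\frac{i}{2km})\ell_j$. If $j-1$ is a junction, all level-$j$ relays of the system share one list. Otherwise their lists are disjoint.
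- Each relay at level $j=J_{k-1}+1$ is joined by an edge of length $\ell_j$ to the *outlet*. This is the colored vertex at level $J_{k-1}$ that has the color of stage $k$ and whose cell contains $c$.

A system has at most $m^k$ relays per level, because each junction resets the count. The total mass $\lambda_k$ of all stage-$k$ relays therefore satisfies

$$\lambda_k\le N_{k-1}J_km^ke^{-J_k/k}\le e^{-J_k/(2k)}. \tag{6}$$

There are at most $2e^{2j}$ colored vertices at level $j$. So for large $k_0$, all vertices together have mass at most $\varepsilon$. Define $\nu$ by spreading the remaining mass uniformly on $\mathcal K$.

**The metric.** For each $(k-1)$-cell $c$, join its three vertices at level $J_k$ (red, blue, and hub) to every point of $c$ by edges of length $H_{J_k}$. Let $\mathcal X$ consist of $\mathcal K$ and the vertices, and let $\rho$ be the infimum of path lengths.

Give level $j$ the height $H_j$, and give $\mathcal K$ height zero. Along any edge, the height changes by at most the length of the edge.

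For a $k$-cell $c'$, let $U(c')$ consist of $c'$ and all vertices of level greater than $J_k$ whose cells lie in $c'$. Every edge leaving $U(c')$ ends at a vertex of level at most $J_k$. Comparing heights gives:

> $(\ast)$ For $x\in c'$, the points outside $U(c')$ nearest to $x$ are exactly the three level-$J_k$ vertices whose cell contains $x$. They are at distance $H_{J_k}$.

In particular, distinct points of $\mathcal K$ are at positive distance. The edges at any one vertex have lengths bounded away from zero, so $\rho$ is a metric.

Each $(k-1)$-cell has diameter at most $2H_{J_k}$, so $\mathcal K$ is compact with its product topology. Each level is finite and lies within $2H_j$ of $\mathcal K$. Hence $\mathcal X$ is compact.

Let $j$ be in stage $k$. The vertices of level greater than $j$, together with $\mathcal K$, are covered by $N_{k-1}$ sets of diameter at most $6H_j$. The remaining vertices number at most $jN_{k-1}e^{O(k3^k)}$. Since $k3^k=o(J_{k-1})$ and $J_{k-1}<j$,

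$$\ln\mathcal N_{6H_j}(\mathcal X)\le(1+o(1))j.$$

Together with $H_j=2^{-(1+o(1))j}$, this gives $\mathfrak b(\mathcal X)\le1/\ln2$.

### A.2 The labels

Let the instances appear at the times of an independent rate-one Poisson process. A vertex *arrives* when it is first sampled, and later instances at that vertex copy its label. The arrival times of the non-seed vertices are independent exponentials, with rates equal to their masses.

Let $G$ be the event that, for every $j\ge1$, each colored vertex at level $j$ arrives before all colored vertices of greater level and before all relays of later stages.

**Lemma A.1.** *For large $k_0$, we have $\Pr(G)\ge1-\varepsilon$. On $G$, every colored vertex is labeled with its own color.*

*Proof.* A set of mass $p$ is sampled before a vertex of mass $\mu$ outside it with probability at most $p/\mu$. By a union bound and (6),

$$\begin{aligned}\Pr(G^c)&\le\sum_{j\ge1}\frac{2e^{2j}}{\mu_j}\Big(\sum_{i>j}2e^{2i}\mu_i+\sum_{k:\,J_{k-1}\ge j}\lambda_k\Big)\\&\le\sum_{j\ge1}O\big(e^{(4-2k_0)j}\big)+\sum_{k>k_0}\exp\Big(-\frac{J_k}{2k}+O\big(kJ_k^{2/3}\big)\Big).\end{aligned}$$

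This tends to zero as $k_0\to\infty$.

Consider a colored vertex at level $j$. Its upper neighbor is at distance $\ell_j$, while $\mathcal K$ is at distance $H_j>\ell_j$. The other vertices it can reach while avoiding both are colored vertices of greater level and relays of later stages. On $G$, these are absent when it arrives, and its upper neighbor is present. So it copies that neighbor's label. Induct on $j$. ∎

Now fix one relay system of stage $k$, and write $J=J_k$. Let $y_J$ be its hub. Given $y_j$ with arrival time $t_j$, let $y_{j-1}$ be the lowest-indexed relay on its list that arrives before $t_j$. If there is none, the chain *breaks*. The chain is *complete* if it reaches level $J_{k-1}+1$.

**Lemma A.2.** *The chain is complete with probability $1-O(k^2/J)$.*

*Proof.* The hub's arrival time lies in $[e^{(1+5/k)J},e^{2J}]$ except with probability at most $2e^{-J/k}$. Condition on a value in this range. Each step of the chain examines a new level, whose arrival times are independent of those already seen.

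Given $t_j=t$, let $I$ be the index chosen from the list, with $I=\infty$ for a break. For $i\le m$, we have $\Pr(I\ge i)=e^{-tW_{i-1}}$. Hence $\Pr(I<\infty,\ tW_{I-1}\ge s)\le e^{-s}$. Since $w_i=W_{i-1}/k$ for $i\ge2$,

$$\mathbb E[tw_I;\ I<\infty]\le tw_1+1/k\le2/k.$$

Given $I=i$, the density of $t_{j-1}/t$ on $[0,1]$ is at most $x/(1-e^{-x})\le1+x$, where $x=tw_i$. Therefore

$$\Pr\big(I<\infty,\ \ln(t_j/t_{j-1})>s\big)\le(1+2/k)e^{-s}\le e^{-(s-2/k)}.$$

Call $\ln(t_j/t_{j-1})$ the loss at this step, and set the losses to zero from a break onward. Conditionally on the past, each loss is stochastically dominated by $2/k$ plus a standard exponential. There are at most $J$ steps. By Chebyshev's inequality, the total loss exceeds $(1+3/k)J$ with probability at most $k^2/J$.

Outside this event, every $t_j$ that is defined is at least $e^{2J/k}$. A step with $t_j\ge e^{2J/k}$ breaks with conditional probability $e^{-t_jW_m}\le\exp(-e^{J/k})$. A union bound over the steps finishes the proof. ∎

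**Lemma A.3.** *If $G$ occurs and the chain is complete, the hub is labeled with the color of stage $k$.*

*Proof.* Consider a path from $y_j$ to a point outside $\{y_j,\ldots,y_J\}$. We claim that its length is at least $\ell_j$, and that if its first edge goes down, its length is at least $\ell_j/(1-\frac1{2k})$.

Induct on $j$ in decreasing order. Every upward edge from $y_j$ has length at least $\ell_j$. If $j$ is a junction, which includes $j=J$, every downward edge has length at least $\ell_{j+1}=2\ell_j$. Otherwise, the only downward edge leads to $y_{j+1}$. By induction, a path that starts with this edge has length at least $2\ell_{j+1}=\ell_j/(1-\frac1{2k})$. This proves the claim.

A path that starts upward and has two or more edges has length at least $3\ell_j/2$. A single upward edge has length at most $(1+\frac1{2k})\ell_j$, which is less than both $3\ell_j/2$ and $\ell_j/(1-\frac1{2k})$. So outside $\{y_j,\ldots,y_J\}$, the points nearest to $y_j$ are the relays on its list, in the listed order. At the last level of the chain, the nearest such point is the outlet.

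None of $y_j,\ldots,y_J$ is present before time $t_j$. Thus $y_j$ copies the label of $y_{j-1}$. On $G$, the outlet is present before every stage-$k$ relay, so the last relay copies its label. By Lemma A.1, this is the color of the stage. ∎

*Proof of Theorem 2.* Let $n_k=\lceil e^{(1+7/k)J_k}\rceil$, and write $\chi_k$ for the color of stage $k$. Fix $x\in\mathcal K$, with $(k-1)$-cell $c$ and $k$-cell $c'$. By $(\ast)$, the prediction $h_n(x)$ is the label of the hub of $c$, provided that the first $n$ instances include this hub, avoid $U(c')$, and avoid the two colored vertices of $c$ at level $J_k$.

By symmetry, $\nu(U(c'))\le1/b_k$. For $n<n_k$, Lemmas A.2 and A.3 give

$$\Pr\big(G,\ h_n(x)\ne\chi_k\big)\le O(k^2/J_k)+n_k\big(1/b_k+2\mu_{J_k}\big)+(1-\omega_k)^n.$$

The second term is $O(e^{-J_k/k})$. The average of the third over $n<n_k$ is at most $1/(n_k\omega_k)\le e^{-J_k/k}$. The averaged bounds are therefore summable in $k$. Integrating over $x$, we find that almost surely on $G$,

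$$\frac1{n_k}\sum_{n<n_k}\nu\{x\in\mathcal K:h_n(x)\ne\chi_k\}\longrightarrow0.$$

By the martingale law of large numbers, $R_N-\frac1N\sum_{n<N}\nu\{h_n=\text{red}\}\to0$ almost surely. Since $\nu(\mathcal K)\ge1-\varepsilon$, we obtain on $G$ that $R_{n_k}\ge1-\varepsilon-o(1)$ for even $k$, and $R_{n_k}\le\varepsilon+o(1)$ for odd $k$. ∎

## B Proofs for Section 3

*Proof of Lemma 4.* Fix $x$ and $r>0$. The predictions $h_n(x)$ and $h_{n+1}(x)$ can differ only on the event $F$ that $X_{n+1}$ is the nearest to $x$ among the first $n+1$ instances. By exchangeability, $F$ has probability $1/(n+1)$ and is independent of the number $R$ of those instances in $B(x,r)$. Since $R$ is binomial,

$$\Pr(R\le1)\le2\,\mathbb E\frac1{1+R}\le\frac2{n\,\nu(B(x,r))}.$$

Suppose that $F$ occurs and $R\ge2$. Among $Z,X_1,\ldots,X_n$, let $o$ be nearest to $x$, and let $o'$ be nearest to $X_{n+1}$. Both $o$ and $X_{n+1}$ lie in $B(x,r)$. Hence $\rho(X_{n+1},o')\le\rho(X_{n+1},o)\le2r$, and $\rho(o,o')\le4r$. The prediction at $x$ changes only if $o$ and $o'$ have different labels.

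The event $F\cap\{R\ge2\}$ and the pair $(o,o')$ are determined by the seeds, $X_{n+1}$, and the unordered first $n$ instances, all with their priorities. Given this information, the order of those $n$ instances is uniform. Thus

$$\Pr\big(h_{n+1}(x)\ne h_n(x)\big)\le\frac1n\Big(\frac2{n\,\nu(B(x,r))}+\pi_n(4r)\Big).$$

Cover $A$ by $\mathcal N_r(A)$ closed sets of diameter at most $r$. The integral of $1/\nu(B(x,r))$ over each of them is at most one. Taking $r=n^{-\gamma}$ gives

$$\mathbb E\,\nu\{x\in A:h_{n+1}(x)\ne h_n(x)\}\le\frac cn\big(2n^{\alpha\gamma-1}+n^{-\delta}\big).$$

Summing over all times from $n$ onward gives the stated bound. The set of $x\in A$ whose prediction changes infinitely often then has expected mass zero. ∎

## C Proofs for Section 4

*Proof of Lemma 6.* Choose $V\ge1$ so large that

$$\ln7+2\ln3+3\sqrt V\ln3\le\tfrac\varepsilon2V\ln2.$$

Divide time into $m=\lceil T/V\rceil$ blocks of length $V$. Let $N_i$ and $N_i'$ be the Poisson counts from (P2) in block $i$, and put $D_i=|N_i-V|+|N_i'-V|$. Let $M_i$ be the radius at the start of that block, and let $B_i=B(o,3M_i)$.

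A block is *active* if the tokens have not merged at its start. An active block is *bad* if no point of $B_i$ is alive at its end.

In an active block that is not bad, some $z\in B_i$ is alive throughout. Each token starts within $4M_i$ of $z$. By (P1), the radius stays at most $7M_i\cdot2^{\max\{N_i,N_i'\}}$. In a bad block it stays at most $M_i\cdot3^{N_i+N_i'}$, and in an inactive block it is constant. If there are $b$ bad blocks, it follows that

$$\sup_{s\le mV}M(s)\le r\exp\Big(m(\ln7+V\ln2)+2Vb\ln3+\ln3\sum_{i\le m}D_i\Big). \tag{7}$$

The $D_i$ are i.i.d., with exponential moments and mean at most $2\sqrt V$. By Chernoff's bound, $\sum_iD_i\le3m\sqrt V$ except with probability exponentially small in $m$.

We next show that $b\le m/V$, with an exception of the same kind. Choose an integer $\Lambda$ with $(1-e^{-V})^\Lambda\le1/(4V)$. Call an active block *sparse* if, at its start, $B_i$ contains no seed and fewer than $\Lambda$ living points.

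- A block that is not sparse is bad with conditional probability at most $1/(4V)$. By the Azuma–Hoeffding inequality, more than $m/(2V)$ such bad blocks occur with probability at most $e^{-m/(8V^2)}$.
- In a sparse block, consider the event that the two occupied points die in the second half, and all other living points of $B_i$ die in the first half. Its conditional probability is at least $p=(1-e^{-V/2})^\Lambda(e^{-V/2}-e^{-V})^2$. The tokens are within $2M_i$ of each other, and farther than $2M_i$ from every point outside $B_i$. So on this event the first move merges them. Hence more than $m/(2V)$ sparse blocks occur with probability at most $(1-p)^{\lfloor m/(2V)\rfloor}$.

Outside these exceptional events, the right side of (7) is at most $2^{(1+\varepsilon/2)mV}r$. For large $T$, this is at most $2^{(1+\varepsilon)T}r$. Enlarging $C$ covers the remaining values of $T$. ∎

## D Proofs for Section 6

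*Proof of Lemma 10.* Rescale so that $r_j=1$. At time $\tau_j$, both tokens lie in $B(o,3)$. They make at most $L$ moves during $(\tau_j,\tau_{j+1}]$, and each of these moves starts in $B(o,25)$.

We claim that one of these moves starts in the shell and has length at least $1/L$. Otherwise, the moves that start outside $B(o,3)$ have total length less than one. A token that leaves $B(o,4)$ then remains outside $B(o,3)$ and travels less than one further unit.

The first token to leave $B(o,4)$ lands within distance $12$ of $o$ by (P1), so it stays within $13$. If the other token also leaves, it does so by a move of length at most $4+13$. It lands within $21$ and stays within $22$. This contradicts $M(\tau_{j+1})>25$, and the claim follows.

At the time of this long move, no living point is closer than $1/L$ to its starting point. So the piece $C$ containing that point has no seed and becomes extinct at that moment. Thus $\tau_j<\xi_C\le\tau_j+V$. Since $\mathsf{Off}_j$ does not occur, $\tau_j$ lies in the window of $C$. ∎

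*Proof of Lemma 11.* Let $\Sigma$ denote the sum. Given the past, each term has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathbb Ee^{\lambda\Sigma}\le e^{\lambda^2J/8}$ for every real $\lambda$. By Jensen's inequality,

$$\lambda\,\mathbb E[\Sigma\mid S]\le\ln\mathbb E[e^{\lambda\Sigma}\mid S]\le\lambda^2J/8+\delta J.$$

Taking $\lambda=\pm\sqrt{8\delta}$ gives $|\mathbb E[\Sigma\mid S]|\le J\sqrt{\delta/2}$. ∎
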